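# Certifying Linear Probes with Projection Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

The projection correlation $\omega$ between a frozen layer and the target labels has been proposed as a score for choosing which layers to transfer. We ask what this score guarantees about a linear classifier on the layer. For $K$ balanced classes, we prove that some linear classifier has accuracy at least $\omega^4/(4-3\omega^4)-C/K$, where $C$ is an absolute constant. The bound holds at every width and for every atomless feature distribution. It is attained by a random probe that uses one labelled example per class. Gaussian examples show that the guaranteed accuracy and the guaranteed error are both optimal up to constant factors. They also locate a threshold at $\omega\asymp K^{-1/4}$, below which every linear probe may be at chance. When the projection variance is $o(1/K)$, the worst-case accuracy is asymptotically exactly $\omega^4$.

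## 1. Introduction

A common way to reuse a pre-trained network is to freeze its first layers and fit a new classifier on their output. Choosing the cut-off by trial requires one fit per layer. Anonymous (n.d.) proposed instead to score each layer by its projection correlation (Zhu et al., 2017) with the target labels, and observed that this score tracks the accuracy after transfer. Their theory shows that the score and its maximizer can be estimated. It does not explain why a high score should make a layer useful.

There is reason for doubt. Projection correlation is designed to detect nonlinear dependence, while the simplest new classifier is linear. We therefore ask: *does a large projection correlation force some linear probe to be accurate?*

Existing results do not answer this. The closest are the alignment theorems of Cortes et al. (2012), which build on Cristianini et al. (2001). They turn a high centered alignment into a good predictor for regression or binary classification. That predictor lives in the feature space of the kernel, so for an angle kernel it is nonlinear in the layer. Known guarantees for linear or nearest-centroid decoders start from second moments of the features (Galanti et al., 2022; Harvey et al., 2024; Luthra et al., 2026). Projection-averaged statistics for categorical responses have been studied for testing and feature selection (Kim et al., 2020; Liu & Shang, 2025). Finally, nonlinear kernels are known to linearize in high dimension, but under concentration assumptions on the data (El Karoui, 2010; Zhu et al., 2020).

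We show that the answer depends on the number of classes. With two classes, the score can be arbitrarily close to one while every linear probe is arbitrarily close to chance. With many classes, a high score itself supplies the missing concentration. It forces the top eigenvalue of the angle kernel to be small. Because the angles of a triangle sum to $\pi$, three random feature vectors must then form a nearly equilateral triangle. In that geometry the angle is, up to a small correction, a monotone function of a linear score. A race of exponential clocks converts this score into a linear classifier.

Section 2 writes the projection correlation with labels as a cosine between two kernels. Section 3 states the main results, Section 4 constructs the probe, and Section 5 gives examples. All proofs are in the supplement that follows the references.

## 2. Projection correlation with class labels

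Let $X\in\mathbb R^d$ be the output of a frozen layer on a random target input, and let $Y$ be its label.

**Assumption 1.** *The law of $X$ has no atoms, and $Y$ is uniform on $\{1,\dots,K\}$ with $K\ge2$.*

Labels are encoded as one-hot vectors, so the projection of the label on $\beta\in\mathbb R^K$ is $\beta_Y$. Following Zhu et al. (2017), set

$$\mathrm{Pcov}(X,Y)^2=\iiint \mathrm{cov}^2\{1(\alpha^{\mathrm T}X\le s),\,1(\beta_Y\le t)\}\,dF_{\alpha,\beta}(s,t)\,d\alpha\,d\beta .$$

Here $\alpha,\beta$ are uniform unit vectors and $F_{\alpha,\beta}$ is the joint law of $(\alpha^{\mathrm T}X,\beta_Y)$. The score $\omega\in[0,1]$ is defined by

$$\omega^2=\frac{\mathrm{Pcov}(X,Y)^2}{\mathrm{Pcov}(X,X)\,\mathrm{Pcov}(Y,Y)},\qquad 0/0=0 .$$

Let $(X',Y')$ and $(Z,Y_0)$ be independent copies of $(X,Y)$. We call $Z$ the *anchor*. For a kernel $F$, write $EF=EF(X,X')$ and $\|F\|^2=EF^2$. For symmetric $F$, put

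$$\bar F(x)=EF(x,X'),\qquad \tilde F(x,x')=F(x,x')-\bar F(x)-\bar F(x')+EF .$$

For a fixed anchor $z$, define

$$u_z(x)=\frac{x-z}{\|x-z\|},\qquad H_z(x,x')=\arcsin\langle u_z(x),u_z(x')\rangle,\qquad A_z=\tilde H_z .$$

Thus $\pi/2-H_z$ is the angle that $x$ and $x'$ subtend at $z$.

The probability over $\alpha$ that $\alpha^{\mathrm T}x$ and $\alpha^{\mathrm T}x'$ are both at most $\alpha^{\mathrm T}z$ is $1/4+H_z/(2\pi)$. The corresponding probability over $\beta$ is $1/|\{Y,Y',Y_0\}|$. Its double centering in $(Y,Y')$ is $B/6$, where

$$B=I-\frac1K+\Big(1\{Y=Y_0\}-\frac1K\Big)\Big(1\{Y'=Y_0\}-\frac1K\Big),\qquad I=1\{Y=Y'\}.$$

Write each squared covariance as an expectation over two copies, and put $A=A_Z(X,X')$. This gives

$$\omega^2=\frac{E[AB]}{\|A\|\,\|B\|},\tag{1}$$

where the expectations include the anchor. We call $\gamma=\|A\|^2$ the *projection variance* of the layer.

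Let $E_=$ denote expectation given $Y=Y'$. Under this conditioning, $X$ and $X'$ each keep their original law. The $L^2$ angle $\vartheta(F)$ between a kernel $F$ and $I$ satisfies

$$\cos\vartheta(F)=\frac{E_=F}{\sqrt K\,\|F\|},\qquad \text{with }\vartheta(0)=\pi/2 .$$

We have $\|I\|^2=1/K$, $\|I-B\|^2\le2/K^2$ and $E[IB]>0$. Hence $\vartheta(B)\le3/\sqrt K$, and (1) gives

$$\vartheta(A)\le\arccos\omega^2+3/\sqrt K.\tag{2}$$

## 3. Certify the generality of layers

We measure the usefulness of a layer by the accuracy of its best linear probe,

$$\mathrm{Acc}=\sup_{w_k,t_k}\ \Pr\Big\{\operatorname*{argmax}_k\,(w_k^{\mathrm T}X+t_k)=Y\Big\},$$

with ties broken by the smallest index. A constant classifier shows that $\mathrm{Acc}\ge1/K$.

**Theorem 3.1** (certificate)**.** *Suppose that Assumption 1 holds.*

*(i) For every $b>\pi^2/3$ there is a constant $C_b$, depending only on $b$, such that*

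$$\mathrm{Acc}\ \ge\ \frac{\omega^4}{\omega^4+b\,(1-\omega^4)}-\frac{C_b}{K}.$$

*(ii) For every $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, such that*

$$\mathrm{Acc}\ \ge\ \omega^4-\delta-C_\delta\Big(\frac1K+K\gamma\Big).$$

*Both bounds hold for the expected accuracy of Algorithm 1 below, with a tolerance $\eta$ that depends only on $b$ or $\delta$.*

Taking $b=4$ gives the bound in the abstract. The next theorem shows how little room is left.

**Theorem 3.2** (sharpness)**.** *Let $1\le m\le K-1$ and $\delta>0$. There is a Gaussian mixture satisfying Assumption 1 for which*

$$\omega^4>\frac mK,\qquad \gamma<\delta,\qquad \mathrm{Acc}<\frac mK+\delta .$$

*When $K=2$, one can also require $\omega>1-\delta$.*

Let $\mathrm{Acc}_K(s)$ be the infimum of $\mathrm{Acc}$ over all widths and all laws that satisfy Assumption 1 and $\omega^4\ge s$.

**Corollary 3.3.** *For $0\le s\le1-1/K$, with absolute implied constants,*

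$$\mathrm{Acc}_K(s)\asymp s+\frac1K,\qquad 1-\mathrm{Acc}_K(s)\asymp1-s .$$

*Suppose that the infimum is restricted to layers with $\gamma\le\gamma_K$, where $0<\gamma_K=o(1/K)$. Then it converges to $s$ as $K\to\infty$, for each fixed $s\in[0,1)$.*

**Remark 3.4.** The bound in Theorem 3.1(i) increases with $\omega$ and does not involve the width. The layer that maximizes the projection correlation therefore has the best certificate, even when the layers have very different sizes. The certificate beats chance once $\omega$ exceeds a constant multiple of $K^{-1/4}$. By Theorem 3.2 with $m=1$, no width-free certificate can do so for $\omega\le K^{-1/4}$.

**Remark 3.5.** These results concern population quantities and balanced classes. The constants $C_b$ and $C_\delta$ are not optimized, and the proof makes them large. We do not know whether $\pi^2/3$ can be lowered to $1$ without a condition on $\gamma$.

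## 4. One-shot construction of the probe

The probe uses one labelled example per class. It also uses the mean direction $Eu_z(X)$, which depends only on the unlabelled feature law. Write $\mu_z=\|Eu_z(X)\|$.

> **Algorithm 1** One-shot linear probe with tolerance $\eta\in(0,1/50]$
>
> 1. Draw an anchor $z$ from the law of $X$. Call it *regular* if $|\mu_z-2^{-1/2}|\le\eta$. If it is not regular, return a constant classifier.
> 2. Put $e=Eu_z(X)/\mu_z$ and $c(x)=\langle u_z(x),e\rangle$. Call $x$ *typical* if $|c(x)-\mu_z|\le\eta$.
> 3. For each class $k$, independently draw an example $X_k$ from that class and a standard exponential variable $\xi_k$.
> 4. Set $w_k=\xi_k^{-1/2}\{u_z(X_k)-c(X_k)e\}$ if $X_k$ is typical, and $w_k=0$ otherwise.
> 5. Return the classifier $x\mapsto\operatorname{argmax}_k w_k^{\mathrm T}(x-z)$.

The exponential weights implement the choice rule of Luce (1959) by the device known as the Gumbel-max trick (Yellott, 1977). Choosing in proportion to squared scores is also familiar from state discrimination (Tyson, 2009). What matters here is that the weights are drawn before the test point, so every realization of the rule is linear.

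For $b\ge1$, put

$$f_b(\theta)=\frac{\cos^2\theta}{\cos^2\theta+b\sin^2\theta}.$$

**Lemma 4.1** (exponential race)**.** *Let $V(x,x')=q(x)\{w(x')^{\mathrm T}x+t(x')\}$ be square integrable, with $q\ge0$. Let $G$ be a kernel with $V_+\le G\le rV_+$ for some $r\ge1$. Draw $X_k$ and $\xi_k$ as in step 3. Then the linear classifier*

$$x\mapsto\operatorname*{argmax}_k\ \xi_k^{-1/2}\{w(X_k)^{\mathrm T}x+t(X_k)\}$$

*has expected accuracy at least $f_{r^2}(\vartheta(G))$.*

The lemma alone settles our question for linear centered kernel alignment (Cortes et al., 2012).

**Proposition 4.2.** *Let $Y$ be uniform, and let $X$ be nonconstant with $E\|X\|^2<\infty$. Let $\kappa$ be the cosine between the kernels $\langle X-EX,X'-EX\rangle$ and $I-1/K$. Then*

$$\mathrm{Acc}\ge\frac1K+\Big(1-\frac1K\Big)\kappa^2 .$$

*Equality is attained at $\kappa^2=m/(K-1)$ for every $m=1,\dots,K-1$.*

## 5. Examples

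### 5.1. Labels stored in the radius

Fix $1\le m\le K-1$. Apply Gram–Schmidt to the functions $1,1\{y=1\},\dots,1\{y=m\}$ under the uniform law, and call the result $1,\phi_1,\dots,\phi_m$. Put

$$\nu(y)=(\phi_1(y),\dots,\phi_{m-1}(y),0,\dots,0)\in\mathbb R^d .$$

For small $\varepsilon>0$, let

$$X=\varepsilon\,\nu(Y)+\sqrt{1+\sqrt{12}\,\varepsilon\,\phi_m(Y)}\;W,\qquad W\sim N(0,\mathrm{Id}/d),\tag{3}$$

with $W$ independent of $Y$. One direction of label information is stored in the radius of the noise. Projection correlation gives this direction full weight, but a linear probe can barely read it.

We show in the supplement that, as $d\to\infty$ and then $\varepsilon\to0$,

$$\omega^4\longrightarrow\frac{m\,(K+1)^2}{(K-1)(K^2+3K-1)},\tag{4}$$

while $\mathrm{Acc}\le m/K+o(1)$.

The classification experiments of Anonymous (n.d.) have 5, 10 and 101 classes. By (4) with $m=1$, scores of $0.69$, $0.56$ and $0.31$, respectively, are compatible with linear probes arbitrarily close to chance.

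### 5.2. A low score does not rule out transfer

Let $X$ consist of a standard normal coordinate independent of $Y$, followed by $\varepsilon$ times the one-hot label. Then $\mathrm{Acc}=1$ for every $\varepsilon>0$. As $\varepsilon\to0$, the kernel $A$ converges in $L^2$ to a nonzero kernel independent of the labels, so $\omega\to0$. Theorem 3.1 therefore has no converse.

## References

Anonymous. Selection of general convolutional layers with projection correlation. Manuscript submitted to ICML, n.d.

Cortes, C., Mohri, M., and Rostamizadeh, A. Algorithms for learning kernels based on centered alignment. *Journal of Machine Learning Research*, 13:795–828, 2012.

Cristianini, N., Shawe-Taylor, J., Elisseeff, A., and Kandola, J. On kernel-target alignment. In *NIPS*, 2001.

El Karoui, N. The spectrum of kernel random matrices. *Annals of Statistics*, 38(1):1–50, 2010.

Galanti, T., György, A., and Hutter, M. On the role of neural collapse in transfer learning. In *ICLR*, 2022.

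Harvey, S. E., Lipshutz, D., and Williams, A. H. What representational similarity measures imply about decodable information. arXiv:2411.08197, 2024.

Kim, I., Balakrishnan, S., and Wasserman, L. Robust multivariate nonparametric tests via projection averaging. *Annals of Statistics*, 48(6):3417–3441, 2020.

Liu, Y. and Shang, P. Measuring feature-label dependence using projection correlation statistic. arXiv:2504.19180, 2025.

Luce, R. D. *Individual Choice Behavior*. Wiley, 1959.

Luthra, A., Bryant, L., Zhu, T., and Galanti, T. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026.

Tyson, J. Two-sided estimates of minimum-error distinguishability of mixed quantum states via generalized Holevo–Curlander bounds. *Journal of Mathematical Physics*, 50:032106, 2009.

Yellott, J. I. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 15(2):109–144, 1977.

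Zhu, C., Zhang, X., Yao, S., and Shao, X. Distance-based and RKHS-based dependence metrics in high dimension. *Annals of Statistics*, 48(6):3366–3394, 2020.

Zhu, L., Xu, K., Li, R., and Zhong, W. Projection correlation between two random vectors. *Biometrika*, 104(4):829–843, 2017.

## Supplement: Proofs

Throughout, $h=K^{-1/2}$. The letter $C$ denotes constants that may depend on $\eta$, $b$ and $\delta$, but never on $K$, $d$ or the distribution.

### A.1. Proofs of Lemma 4.1 and Proposition 4.2

*Proof of Lemma 4.1.* Let $v_1,\dots,v_K$ be real numbers with $v_y>0$. The index $y$ maximizes $v_k/\sqrt{\xi_k}$ exactly when it minimizes $\xi_k/v_k^2$ among the indices with $v_k>0$. These variables are independent exponentials with rates $v_k^2$. The event therefore has probability $v_y^2/\sum_k(v_k)_+^2$.

For an independent test pair $(X,Y)$, put

$$S=G(X,X_Y),\qquad T=\sum_{k\ne Y}G(X,X_k)^2 .$$

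If $S>0$, then $q(X)>0$, $V(X,X_Y)\ge S/r$ and $\sum_{k\ne Y}V_+(X,X_k)^2\le T$. Given the test pair and the examples, the probability of a correct prediction is thus at least $S^2/(S^2+r^2T)$, read as $0$ when $S=0$.

We may assume $\|G\|>0$. By Cauchy–Schwarz, the expected accuracy is at least $(ES)^2/(ES^2+r^2ET)$. Now $ES=E_=G$ and $ES^2+ET=K\|G\|^2$. Since $ES^2\ge(ES)^2$,

$$ES^2+r^2ET\le r^2K\|G\|^2-(r^2-1)(E_=G)^2 .$$

Dividing numerator and denominator by $K\|G\|^2$ gives $f_{r^2}(\vartheta(G))$. ∎

*Proof of Proposition 4.2.* Let $V$ be the orthogonal projection of $I$ onto the span of $1$ and $\langle X-EX,X'-EX\rangle$. It is affine in its first argument. The two spanning kernels are orthogonal, so

$$\cos^2\vartheta(V)=K\|V\|^2=\frac1K+\Big(1-\frac1K\Big)\kappa^2 .$$

We have $\vartheta(V_+)\le\vartheta(V)\le\pi/2$, so Lemma 4.1 with $G=V_+$ and $r=1$ gives the bound.

For equality, take $X=(\phi_1(Y),\dots,\phi_m(Y))$ with the functions of Section 5.1. Then $\kappa^2=m/(K-1)$. Since $X$ takes $m+1$ values, $\mathrm{Acc}\le(m+1)/K$. ∎

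### A.2. Preliminary facts

Let $F(x,x')=\langle\Psi(x),\Psi(x')\rangle$ be a bounded positive semidefinite (PSD) kernel. Let $\lambda(F)$ and $\tau(F)$ be the top eigenvalue and the trace of the covariance operator $\Sigma$ of $\Psi(X)$. Thus $\lambda(F)$ is the norm of the integral operator with kernel $\tilde F$, and $\tau(F)=EF(X,X)-EF$.

**Lemma A.1.**

*(a) $\lambda(F)^2\le\|\tilde F\|^2\le\lambda(F)\tau(F)$.*

*(b) $0\le E_=\tilde F\le\tau(F)$, $EF\ge0$, and $E_=F=E_=\tilde F+EF$.*

*(c) $\operatorname{Var}\bar F(X)\le\lambda(F)\,EF$, and $\|F\|^2=\|\tilde F\|^2+2\operatorname{Var}\bar F(X)+(EF)^2$.*

*(d) If $F_1$ and $F-F_1$ are PSD, then $\|\tilde F_1\|\le\|\tilde F\|$ and $\lambda(F_1)\le\lambda(F)$.*

*Proof.* Parts (a)–(c) follow from the identities

$$\|\tilde F\|^2=\operatorname{tr}\Sigma^2,\quad E_=\tilde F=E\big\|E[\Psi\mid Y]-E\Psi\big\|^2,\quad \bar F(x)=\langle\Psi(x),E\Psi\rangle,\quad EF=\|E\Psi\|^2,$$

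and the orthogonality of the Hoeffding decomposition. For (d), both $\tilde F_1$ and $\tilde F-\tilde F_1$ are positive operators, and two positive operators have a nonnegative Hilbert–Schmidt inner product. ∎

We have $\arcsin t=\sum_{n\ge1}a_nt^n$ on $[-1,1]$, with $a_1=1$, $a_n\ge0$ and $\sum a_n=\pi/2$. By the Schur product theorem, $H_z$ is PSD. Write

$$\lambda_z=\lambda(H_z),\qquad \gamma_z=\|A_z\|^2,\qquad \vartheta_z=\vartheta(A_z),\qquad \vartheta=\vartheta(A).$$

Then $E\gamma_Z=\gamma$. Since $H_z(x,x)=\pi/2$, Lemma A.1 shows that $EH_z$, $\lambda_z$, $E_=A_z$, $\vartheta_z$ and $\vartheta$ all lie in $[0,\pi/2]$. It also gives

$$\lambda_z^2\le\gamma_z\le\tfrac\pi2\lambda_z.\tag{5}$$

**Lemma A.2** (small top eigenvalue)**.** *We have*

$$\lambda_z\le\sqrt{\gamma_z}\,(\sin\vartheta_z+h)\qquad\text{and}\qquad E\lambda_Z\le\sqrt\gamma\,(\sin\vartheta+h).$$

*Proof.* Regard kernels as integral operators on $L^2$ of the law of $(X,Y)$. The operator $I$ has norm $1/K$. Hence $\lambda_z\le\|A_z-tI\|+t/K$ for every $t\ge0$.

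For $t=E_=A_z$, the kernel $tI$ is the orthogonal projection of $A_z$ onto the span of $I$. So $\|A_z-tI\|=\sqrt{\gamma_z}\sin\vartheta_z$ and $t/K\le h\sqrt{\gamma_z}$. For the second bound, take $t=E_=A$, average over $z$, and apply Jensen's inequality. ∎

**Lemma A.3.** *Let $\theta,\theta'\in[0,\pi/2]$ and $M>0$.*

*(a) If $\cos\theta'\ge\cos\theta-Mh(\sin\theta+h)$, then $\theta'\le\theta+(1+5M)h$.*

*(b) If $\theta'\le\theta+Mh$ and $1\le b'<b$, then $f_{b'}(\theta')\ge f_b(\theta)-C(M,b,b')\,h^2$.*

*Proof.* (a) Suppose that $x=\theta'-\theta>h$. Then

$$\cos\theta-\cos\theta'=2\sin\Big(\theta+\frac x2\Big)\sin\frac x2\ \ge\ \frac{2}{\pi^2}\,x\,(\theta+h),$$

so $x\le\pi^2Mh/2$.

(b) The function $f_{b'}$ is decreasing on $[0,\pi/2]$ and has a bounded second derivative. Also $|f_{b'}'(\theta)|\le2b'\sin\theta\cos\theta$. Hence

$$f_{b'}(\theta')\ge f_{b'}(\theta)-2b'Mh\sin\theta\cos\theta-C(M,b')\,h^2 .$$

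Moreover, $f_{b'}(\theta)-f_b(\theta)\ge(b-b')b^{-2}\sin^2\theta\cos^2\theta$. Completing the square in $\sin\theta\cos\theta$ proves the claim. ∎

### A.3. Most anchors are regular

The fact that the mean angle is $\pi/3$ appears in Kim et al. (2020) and Liu & Shang (2025). We need a version that holds for most individual anchors.

**Lemma A.4.** $\Pr\{Z\text{ is not regular}\}\le C\,E\lambda_Z$.

*Proof.* The points $X,X',Z$ are almost surely distinct. The angles of their triangle sum to $\pi$, even when the points are collinear. Therefore

$$H_Z(X,X')+H_X(X',Z)+H_{X'}(Z,X)=\pi/2 .$$

Put $g(z)=EH_z$. Taking expectations gives $Eg(Z)=\pi/6$. Conditioning on $Z=z$ then gives

$$g(z)-\pi/6=-2E\big[\bar H_X(z)-g(X)\big].$$

For fixed $x$, the variable $\bar H_x(Z)$ has mean $g(x)$. By Lemma A.1(c), its variance is at most $\pi\lambda_x/2$. Jensen's inequality yields

$$E\{g(Z)-\pi/6\}^2\le2\pi E\lambda_Z .$$

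Next, $\mu_z^2=E\langle u_z(X),u_z(X')\rangle=E\sin H_z$. Taylor's theorem, Lemma A.1(c) and (5) give

$$|\mu_z^2-\sin g(z)|\le\tfrac12\operatorname{Var}H_z\le\tfrac12(\gamma_z+\pi\lambda_z)\le\tfrac{3\pi}4\lambda_z .$$

Hence $|\mu_z^2-\frac12|\le|g(z)-\frac\pi6|+\frac{3\pi}{4}\lambda_z$. As $\lambda_z\le\pi/2$, we obtain $E(\mu_Z^2-\frac12)^2\le CE\lambda_Z$. An anchor that is not regular has $|\mu_z^2-\frac12|>\eta/\sqrt2$, so Markov's inequality finishes the proof. ∎

### A.4. The angle kernel at a regular anchor

Fix a regular anchor $z$. Write $u,c,\mu$ for $u_z(x),c(x),\mu_z$, and use primes for the values at $x'$. We have $Ec=\mu\le3/4$. In particular $u$ is not constant, so $\gamma_z>0$ by Lemma A.1(d) with $F_1=\langle u,u'\rangle$.

Put $\sigma^2=\operatorname{Var}c$ and define

$$L=\langle u-ce,\,u'-c'e\rangle=\langle u,u'\rangle-cc',\qquad R=\arcsin(cc'),\qquad D=H_z-R .$$

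Since $E(u-ce)=0$, the kernel $L$ has mean zero given either argument. Expand $H_z=\sum_n a_n(cc'+L)^n$ binomially. The Schur product theorem shows that $cc'$, $R-cc'$, $L$ and $D-L$ are all PSD. Lemma A.1(d) and (5) then give

$$\sigma^2\le\lambda_z\le\sqrt{\gamma_z},\qquad \|L\|\le\|\tilde D\|\le\sqrt{\gamma_z},\qquad \lambda(D)\le\lambda_z.\tag{6}$$

Let $G=D_+\,1\{x\text{ and }x'\text{ are typical}\}$.

**Lemma A.5.** *We have $\|G\|^2\le\gamma_z(1+C\lambda_z)$ and $\vartheta(G)\le\vartheta_z+Ch$.*

*Proof.* **Step 1: the same-class mean.** Since $|c|\le1$ and $\mu\le3/4$,

$$|c^n-\mu^n|\le|c-\mu|\sum_{i\ge0}\mu^i\le4|c-\mu| .$$

It follows that

$$E_=\tilde R\le\tau(R)=\sum_na_n\operatorname{Var}(c^n)\le8\pi\sigma^2 .$$

By Lemma A.1(b), $E_=D\ge E_=\tilde D=E_=A_z-E_=\tilde R$. Also $|D|\le\pi$, and each of $X,X'$ fails to be typical with probability at most $\sigma^2/\eta^2$. With (6), this gives

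$$E_=G\ge E_=A_z-C\lambda_z.\tag{7}$$

**Step 2: the norm.** Fix a $C^2$ function $\varphi$ on $[-1,1]$ that equals $(1-t^2)^{-1/2}$ for $|t|\le0.9$. Then

$$D\le\varphi(cc')L+CL^2+C\,1\{|cc'|>0.9\}.\tag{8}$$

This is Taylor's theorem when $|cc'|\le0.9$ and $|L|\le0.05$. In the other cases it holds because $D$, $\varphi$ and $L$ are bounded.

We take expectations in (8). By independence and Chebyshev's inequality,

$$\Pr\{|cc'|>0.9\}\le\Pr\{|c|>0.9\}^2\le C\sigma^4 .$$

Because $L$ has mean zero given either argument,

$$E[\varphi(cc')L]=E\big[\{\varphi(cc')-\varphi(c\mu)-\varphi(\mu c')+\varphi(\mu^2)\}L\big].$$

The expression in braces is at most $C|c-\mu||c'-\mu|$ in absolute value. So $E[\varphi(cc')L]\le C\sigma^2\|L\|$ by Cauchy–Schwarz. Altogether, by (6),

$$0\le ED\le C\big(\sigma^2\|L\|+\|L\|^2+\sigma^4\big)\le C\gamma_z .$$

Lemma A.1(c), (6) and (5) now give

$$\|G\|^2\le\|D\|^2\le\gamma_z+2\lambda_zED+(ED)^2\le\gamma_z(1+C\lambda_z).$$

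**Step 3: the angle.** Use Step 2, the bound $0\le E_=G\le\pi$, (7) and Lemma A.2, in that order:

$$\cos\vartheta(G)\ \ge\ \frac{E_=G}{\sqrt{K\gamma_z}\,(1+C\lambda_z)}\ \ge\ \frac{E_=A_z-C\lambda_z}{\sqrt{K\gamma_z}}\ \ge\ \cos\vartheta_z-Ch(\sin\vartheta_z+h).$$

Lemma A.3(a) completes the proof. ∎

### A.5. Proof of Theorem 3.1

We may assume $\gamma>0$, since otherwise $\omega=0$. Let $\mathrm{acc}_z$ be the expected accuracy of Algorithm 1 given the anchor $z$. Every output of the algorithm is linear, so $\mathrm{Acc}\ge E\,\mathrm{acc}_Z$.

**Averaging over anchors.** Let $\mathcal R$ be the event that $Z$ is regular. Define $\theta^*\in[0,\pi/2]$ by $\cos^2\theta^*=E[1_{\mathcal R}\cos^2\vartheta_Z]$. Put

$$N_z=E_=A_z=\sqrt{K\gamma_z}\cos\vartheta_z\in[0,\pi/2].$$

By Cauchy–Schwarz, Lemma A.4 and Lemma A.2,

$$\sqrt{K\gamma}\cos\theta^*\ \ge\ E[1_{\mathcal R}N_Z]\ \ge\ E_=A-CE\lambda_Z\ \ge\ \sqrt{K\gamma}\,\{\cos\vartheta-Ch(\sin\vartheta+h)\}.$$

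Lemma A.3(a) and (2) give

$$\theta^*\le\arccos\omega^2+Ch.\tag{9}$$

**Comparison with a linear score.** Fix a regular anchor and put $s_\pm=(2^{-1/2}\pm2\eta)^2$. For a typical pair, $s_-\le cc'\le s_+<0.9$.

The kernel $D=\arcsin(cc'+L)-\arcsin(cc')$ has the sign of $L$. Since $\arcsin$ is convex on $[0,1]$, the slope of a chord increases with each endpoint. For typical pairs with $L>0$, this gives

$$\frac1{\sqrt{1-s_-^2}}\le\frac DL\le\frac{\arccos s_+}{1-s_+}.$$

Define

$$V(x,x')=\frac{1\{x,x'\text{ typical}\}}{\sqrt{1-s_-^2}}\,L=\frac{1\{x\text{ typical}\}}{\|x-z\|\sqrt{1-s_-^2}}\cdot1\{x'\text{ typical}\}\,(u'-c'e)^{\mathrm T}(x-z).$$

This kernel has the form required in Lemma 4.1, and the associated classifier is that of Algorithm 1. Moreover,

$$V_+\le G\le r_\eta V_+,\qquad r_\eta=\frac{\sqrt{1-s_-^2}\,\arccos s_+}{1-s_+}\ \longrightarrow\ \frac{\pi}{\sqrt3}\quad\text{as }\eta\to0 .$$

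**Part (i).** Choose $\eta$ and $b'$ with $r_\eta^2<b'<b$. At every regular anchor, Lemmas 4.1, A.5 and A.3(b) give

$$\mathrm{acc}_z\ge f_{r_\eta^2}(\vartheta(G))\ge f_{b'}(\vartheta_z)-C/K .$$

As a function of $s=\cos^2\theta$, the value $f_{b'}(\theta)=s/\{b'-(b'-1)s\}$ is convex and vanishes at $s=0$. Apply Jensen's inequality to $1_{\mathcal R}\cos^2\vartheta_Z$, and then (9) and Lemma A.3(b):

$$E\,\mathrm{acc}_Z\ge f_{b'}(\theta^*)-C/K\ge f_b(\arccos\omega^2)-C/K .$$

This is the claim.

**Part (ii).** For typical pairs with $L>0$, we have $L\le D$, and (8) gives $D\le L/\sqrt{1-s_+^2}+CL^2$. Hence

$$V_+\le G\le r'_\eta V_++CG^2,\qquad r'_\eta=\sqrt{\frac{1-s_-^2}{1-s_+^2}}\ \longrightarrow\ 1\quad\text{as }\eta\to0 .$$

We have $\|V_+\|\le\|G\|$ and $E_=G^2\le K\|G\|^2$. Together with Lemma A.5, these bounds give

$$r'_\eta\cos\vartheta(V_+)\ge\cos\vartheta(G)-C\sqrt K\,\|G\|\ge\cos\vartheta_z-Ch-C\sqrt{K\gamma_z}.$$

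Lemma 4.1, applied with $V_+$ in place of $G$ and $r=1$, gives $\mathrm{acc}_z\ge\cos^2\vartheta(V_+)$. Take $L^2$ norms over the regular anchors and use (9):

$$\omega^2\le r'_\eta\sqrt{E\,\mathrm{acc}_Z}+C\big(h+\sqrt{K\gamma}\big).$$

Choose $\eta$ with $(r_\eta')^2<1+\delta$. Squaring and applying Young's inequality gives

$$\omega^4\le(1+\delta)E\,\mathrm{acc}_Z+C(1/K+K\gamma).$$

Since $E\,\mathrm{acc}_Z\le1$, the claim follows. ∎

### A.6. Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* We use model (3), with $K$ fixed. Write $\nu,\nu',\nu_0$ for the values of $\nu$ at $Y,Y',Y_0$. Write $p,p',p_0$ for the corresponding values of $\sqrt{12}\,\varepsilon\phi_m$.

**The score.** Fix $\varepsilon$ and let $d\to\infty$. In probability, the three noise vectors become orthonormal and orthogonal to the class means. Thus $\langle u_Z(X),u_Z(X')\rangle$ converges in probability to

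$$Q=\frac{1+p_0+\varepsilon^2\langle\nu-\nu_0,\nu'-\nu_0\rangle}{\sqrt{(2+p+p_0+\varepsilon^2\|\nu-\nu_0\|^2)(2+p'+p_0+\varepsilon^2\|\nu'-\nu_0\|^2)}} .$$

The function $\arcsin$ is bounded and continuous, and double centering is an $L^2$ contraction. So $A$ converges in $L^2$ to the double centering of $\arcsin Q$ in $(Y,Y')$.

Expand $\arcsin Q$ to second order in $\varepsilon$. Centering removes every term that does not involve both $Y$ and $Y'$. Two terms remain:

- The term $\varepsilon^2\langle\nu,\nu'\rangle$ has coefficient $\frac12\arcsin'(\frac12)=1/\sqrt3$.
- The term $pp'$ has coefficient

$$\partial_p\partial_{p'}\arcsin\frac1{\sqrt{(2+p)(2+p')}}\,\bigg|_{p=p'=0}=\frac2{\sqrt3}\cdot\frac1{32}+\frac4{3\sqrt3}\cdot\frac1{64}=\frac1{12\sqrt3}.$$

The limit of $A$ is therefore

$$\frac{\varepsilon^2}{\sqrt3}\,M+O(\varepsilon^3),\qquad M=\sum_{i=1}^m\phi_i(Y)\phi_i(Y').$$

Averaging $B$ over $Y_0$ gives $(1+1/K)(I-1/K)$. Direct computation then yields

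$$\|M\|^2=m,\qquad E[MB]=\frac{m(K+1)}{K^2},\qquad \|B\|^2=\frac{(K-1)(K^2+3K-1)}{K^4}.$$

By (1), this proves (4). It also shows that $\gamma\to0$ in the same iterated limit. The limit in (4) equals $1$ when $K=2$. It always exceeds $m/K$, because

$$K(K+1)^2-(K-1)(K^2+3K-1)=5K-1>0 .$$

**The accuracy.** A linear classifier sees only the projection of $X$ onto some subspace of dimension at most $K$. Compare (3) with the model in which the factor multiplying $W$ is replaced by $1$. Given $Y$, and for $|p|\le1/2$, the Kullback–Leibler divergence between the two projected laws is at most

$$\frac K2\{p-\log(1+p)\}\le\frac{Kp^2}2 .$$

By Pinsker's inequality, the two accuracies differ by $O(\varepsilon)$, uniformly in $d$ and in the classifier.

In the comparison model there are only $m$ distinct class-conditional laws, since $\nu$ is constant on $\{m,\dots,K\}$. Classes that share a law contribute at most $1/K$ in total to the accuracy. Hence $\mathrm{Acc}\le m/K+O(\varepsilon)$ in model (3). Choosing $\varepsilon$ small and then $d$ large proves the theorem. ∎

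*Proof of Corollary 3.3.* Theorem 3.1(i) with $b=4$ and Theorem 3.2 give

$$\max\Big\{\frac1K,\ \frac{s}{4-3s}-\frac CK\Big\}\ \le\ \mathrm{Acc}_K(s)\ \le\ \frac{\max\{1,\lceil Ks\rceil\}}K .$$

The upper bound is at most $s+1/K$. The lower bound is at least both $1/K$ and $s/\{4(1+C)\}$. This proves the first relation.

Since $1-s\ge1/K$, the same two bounds give

$$\frac{1-s}{2}\le1-\mathrm{Acc}_K(s)\le(4+C)(1-s).$$

For the last claim, Theorem 3.1(ii) shows that the lower limit is at least $s-\delta$ for every $\delta>0$. The upper bound $s+1/K$ remains valid, because the examples in Theorem 3.2 have arbitrarily small $\gamma$. ∎
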